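# Sharp Memory Bounds for Key-Value Lookups in Sketch based Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch based memory lets a neural network store many facts while reading few parameters per input. We determine the capacity of such a layer for $N$ keys with values in $\mathbb R^l$, assuming fully random hashing and $l\ge C\log N$. Suppose the layer has $P=O(Nl)$ parameters and reads $w=O(l)$ of them per key. If $P(1-e^{-Nw/P})$ exceeds $Nl$ by any fixed factor above one, then gradient descent with per-bucket step sizes reaches relative error $\xi$ in $O(\log(1/\xi))$ steps. If it falls short by any fixed factor, no memory with data-independent addresses can fit generic values on random keys. The positive result extends to arbitrary weighted bags of tokens once random multipliers are added. For fuzzy lookups we take any $\Delta$-separated keys in the unit ball of dimension at least $C\log N$, with rotation-invariant noise of length at most $\epsilon$. One probe into $N^{1+2\epsilon^2/\Delta^2+\delta}$ buckets then gives vanishing average error, for any fixed $\delta>0$. This exponent is optimal for linear memories with data-independent addresses and subpolynomial probe counts and weights.

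## 1 Introduction

A network that answers questions about a large catalog has to keep the catalog somewhere. An external memory is useful for this if it is small, if a query reads little of it, and if ordinary training can fill it. These goals conflict. In a small memory many keys share parameters, and sharing slows training down.

Panigrahy, Wang and Zaheer (2021), henceforth PWZ, introduced the hashed memory layer SketchMem and studied it on two problems.

**Problem 1.1 (Key-value lookups).** *Given distinct keys $x_1,\dots,x_N$ and values $y_i\in\mathbb R^l$, learn $f$ with $f(x_i)=y_i$.*

**Problem 1.2 (Fuzzy key-value lookups).** *The keys lie in $\mathbb R^d$ at pairwise distance at least $\Delta$. Learn $f$ with $f(x_i+e)=y_i$, where $e$ is a random vector of length at most $\epsilon$.*

Their main result, Claim 3.3 of that paper, solves Problem 1.1 with $k=O(\log N)$ hash functions and $O(Nk\log N)$ buckets. At their smallest bucket width this is $O(Nl\log N)$ parameters. Training takes $O(\kappa\log N\log(1/\xi))$ steps, under the assumption that the output layer keeps condition number at most $\kappa$ throughout. For Problem 1.2 they give memory $N^{1+O(\epsilon)}$.

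Recent work on sparse sketches removes the logarithm from the memory, at a price in reads. Applying the sketch of Beretta et al. (2026) to each value coordinate gives $O(Nl)$ parameters and a least singular value bounded below, with $O(l\sqrt{\log N})$ parameters read per key. They also show that this sparsity is nearly necessary for a broad class of scalar sketches.

We show that the price disappears for values of dimension $l\ge C\log N$, and we find the exact constants. Say the memory has $\beta Nl$ parameters and reads $\rho l$ per key, with $\beta,\rho$ fixed. The threshold is

$$\beta\,(1-e^{-\rho/\beta})=1. \tag{1}$$

- Below (1), no memory with data-independent addresses fits generic values on random keys (Claim 3.1).
- Above (1), the PWZ layer with $\Theta(\log N)$ fully random hash functions has least singular value bounded below (Claim 3.2). Gradient descent with per-bucket step sizes takes $O(\log(1/\xi))$ steps, and the trained output layer provably stays well conditioned. With the output layer frozen, plain SGD takes $O(\log(1/\xi))$ passes (Claim 3.3).
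- With random multipliers, the same threshold suffices for any $N$ weighted bags of tokens. The memory then preserves their Gram matrix from below, up to a constant factor (Claim 3.4).

In particular, $(1+\delta)l$ reads suffice with $O(Nl/\delta)$ parameters, and $(1+\delta)Nl$ parameters suffice with $O(l\log(2/\delta))$ reads.

For Problem 1.2, take keys in the unit ball, $d\ge C\log N$, and rotation-invariant noise. With $N^{o(1)}$ probes, the near neighbor structures of Andoni et al. (2017) give memory exponent $(1+2\epsilon^2/\Delta^2)^2$ using data-independent hashing, and $(1+\epsilon^2/\Delta^2)^2$ using data-dependent hashing. We obtain $1+2\epsilon^2/\Delta^2$ with a single data-independent probe, for error averaged over the keys (Claim 3.5). For balls that are merely disjoint, the three exponents are $9/4$, $25/16$ and $3/2$. Claim 3.6 gives a matching lower bound for linear memories with subpolynomial probe counts and weights.

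Sec. 2 describes the layer, Sec. 3 gives the guarantees, and Sec. 4 discusses earlier work. Longer proofs are in the appendices.

## 2 Architecture

The memory has $k$ tables of $m$ buckets. Bucket $b$ of table $j$ holds a trainable vector $z_{j,b}\in\mathbb R^s$. A key $x$ is mapped to

$$E(x)=\sum_{j=1}^kR_j\,z_{j,h_j(x)},\qquad f(x)=A\,E(x).$$

It reads $w=ks$ of the $P=wm$ parameters. The matrices $R_j\in\mathbb R^{l\times s}$ are fixed, are shared by all keys, and have independent $N(0,1/w)$ entries. The matrix $A\in\mathbb R^{l\times l}$ is trainable. As in the analysis of PWZ, the indices $h_j(x)$ are independent and uniform in $[m]$.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix. Let $Y\in\mathbb R^{l\times N}$ hold the values and let $Z$ be the memory contents. Let $\mathcal R$ be the linear map from $Z$ to $E=[E(x_1),\dots,E(x_N)]$. The *load* of a bucket is the number of keys hashed to it. The operator $D$ divides each nonempty bucket by its load and zeroes the empty ones. The expected number of parameters read by at least one key is

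$$\bar T=P\big(1-(1-w/P)^N\big).$$

For $w=\rho l$ and $P=\beta Nl$, the ratio $\bar T/(Nl)$ tends to the left side of (1).

**Training.** We start at $Z=0$, $A=I$ and minimize $L=\frac12\|AE-Y\|_F^2$ by the simultaneous updates

$$Z\leftarrow Z-\eta\,D\nabla_ZL,\qquad A\leftarrow A-\eta'\,\nabla_AL. \tag{2}$$

Thus each bucket averages the gradients of its keys.

**Bags of tokens.** An input may also be a vector $\phi\in\mathbb R^n$ of weights on a vocabulary of any finite size. In that case we draw independent multipliers $g_j(x)$, uniform on $[-1,1]$, and set

$$E(\phi)=\sum_x\phi_x\sum_jg_j(x)\,R_j\,z_{j,h_j(x)}.$$

**A hash for fuzzy keys.** For Problem 1.2 we use one table of $M$ buckets of width $l$ and return the bucket that is read. The hash has $H$ independent blocks and a scale $a$. Each block contains the first $\lceil N^\delta\rceil$ arrival times $\tau_1<\tau_2<\cdots$ of a unit-rate Poisson process, together with independent vectors $v_j\sim N(0,I_d)$. On input $q$ the block outputs

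$$\arg\max_j\big(a\langle v_j,q\rangle-\ln\tau_j\big).$$

The $H$ outputs form the *code* of $q$. A universal hash function maps the code to $[M]$.

## 3 Formal Guarantees for Memorization at Capacity

We begin with the obstruction, which applies beyond the layer above.

**Claim 3.1.** *Consider any memory with $P$ real parameters that reads at most $w\le\min(P,l/\delta)$ of them per key. Suppose the addresses depend only on the key and on randomness independent of the data. Let the memory feed a network with $n_0$ further parameters, and let the outputs be locally Lipschitz in all parameters. If the keys are i.i.d. and $\bar T+n_0\le(1-\delta)Nl$, then with probability at least $1-e^{-2\delta^4N}$ the set of $Y$ that can be fitted has measure zero.*

*Proof.* Fix the addressing. Let $p_b$ be the probability that a key reads parameter $b$, so $\sum_bp_b\le w$. Let $T$ count the parameters read by some key. By concavity,

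$$\mathbb ET=\sum_b\big(1-(1-p_b)^N\big)\le\bar T.$$

Changing one key changes $T$ by at most $w$. McDiarmid's inequality gives $T<\bar T+\delta Nl$ with the stated probability. The attainable $Y$ are then a locally Lipschitz image of a space of dimension $T+n_0<Nl$. □

For Claims 3.2–3.4 and their lemmas, fix $\delta\in(0,1)$. The letters $c,C$ denote positive constants depending only on $\delta$. We assume

$$w\le l/\delta,\qquad P\le Nl/\delta,\qquad \bar T\ge(1+\delta)Nl,\qquad k\ge C\ln N,\qquad N\ge C. \tag{3}$$

Since $k\le w$, this requires $l\ge\delta C\ln N$. Conversely, when $l/\ln N$ exceeds a large constant, any fixed $(\rho,\beta)$ above (1) satisfies (3) for some $\delta$, up to rounding, with $k=\Theta(\log N)$.

Put

$$\pi=\frac{\bar T}{Nw}=\frac mN\Big(1-\big(1-\tfrac1m\big)^N\Big),\qquad \theta=(1-\delta/8)\pi,\qquad c_0=\delta^3/200.$$

Each table has $\pi N$ occupied buckets in expectation. From (3) we get $\delta\le\pi\le1$, $w\ge l$ and $\delta N\le m\le N/\delta$.

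The following lemma handles the shared matrices $R_j$. It is proved in App. A.

**Lemma A.** *Let $a_1,\dots,a_k$ be i.i.d. random matrices with $N$ columns, independent of the $R_j$. Suppose $\|a_j\|\le1$ and $\mathbb E\,a_j^\top a_j\succeq\theta I$. Under (3), with probability at least $1-e^{-ck}$,*

$$\sum_j a_j^\top a_j\otimes R_jR_j^\top\succeq c_0I.$$

**Claim 3.2.** *Fix any $N$ distinct keys. Under (3), with probability at least $1-e^{-ck}$,*

$$c_0I\preceq\mathcal RD\mathcal R^*\preceq9I,\qquad \mathcal R\mathcal R^*\succeq c_0I,\qquad \sum_jR_jR_j^\top\preceq9I.$$

*Proof.* Let $\Pi_j$ be the orthogonal projection of $\mathbb R^N$ that averages the coordinates of keys sharing a bucket in table $j$. Then

$$\mathcal RD\mathcal R^*=\sum_j\Pi_j\otimes R_jR_j^\top.$$

The matrix $\mathbb E\Pi_j$ commutes with permutations, fixes the all-ones vector, and has trace $\pi N$. Its remaining eigenvalues therefore equal

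$$\frac{\pi N-1}{N-1}\ge\pi-\frac1N\ge\theta.$$

Lemma A with $a_j=\Pi_j$ gives the first lower bound. The second follows from $D\preceq I$.

The standard Gaussian norm bound gives $\|[R_1,\dots,R_k]\|\le2+\sqrt{l/w}\le3$, except with probability $e^{-w/2}$. Since $\Pi_j\preceq I$, both upper bounds follow. □

We can now prove the main result.

**Claim 3.3.** *Assume (3). On the event of Claim 3.2, the following hold for every $Y\neq0$ and every $\xi\in(0,1/2)$.*

*(a) Let $\mu=c_0/168$. Run (2) with $\eta=1/21$ and any $0\le\eta'\le\mu/(16\|Y\|_F^2)$. Then for all $t$,*

$$\|A_tE_t-Y\|_F\le(1-\mu)^t\|Y\|_F,\qquad\|A_t-I\|\le\tfrac12.$$

*(b) Freeze $A=I$ and run SGD on one uniformly random pair at a time, with step $1/9$. After $O(N\log(1/\xi))$ steps, the average of the last $N$ iterates satisfies $\mathbb E\|E-Y\|_F^2\le\xi\|Y\|_F^2$.*

*Proof.* (a) We use induction on $t$. Write $\mathcal G=\mathcal RD\mathcal R^*$ and $V_t=A_tE_t-Y$. The updates give

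$$A_tE_{t+1}-Y=V_t-\eta A_t\mathcal G(A_t^\top V_t),$$

$$V_{t+1}=(A_tE_{t+1}-Y)-\eta'V_tE_t^\top E_{t+1}.$$

The map $V\mapsto A_t\mathcal G(A_t^\top V)$ is self-adjoint with spectrum in $[c_0/4,81/4]$. Hence

$$\|A_tE_{t+1}-Y\|_F\le(1-2\mu)\|V_t\|_F.$$

As $\|A_t^{-1}\|\le2$, both $E_t$ and $E_{t+1}$ have Frobenius norm at most $4\|Y\|_F$. The last term of $V_{t+1}$ thus has norm at most $\mu\|V_t\|_F$, which proves the first bound at time $t+1$. For the second,

$$\|A_{t+1}-I\|\le\sum_{u\le t}4\eta'(1-\mu)^u\|Y\|_F^2\le\tfrac14.$$

(b) Let $Z^*$ be the minimum-norm solution, so $|Z^*|^2\le\|Y\|_F^2/c_0$. The error $e_t=Z_t-Z^*$ stays in the range of $\mathcal R^*$. The map $\mathcal R_i:Z\mapsto E(x_i)$ has squared norm at most $9$, so a step on pair $i$ lowers $|e_t|^2$ by at least $|\mathcal R_ie_t|^2/9$. Therefore

$$\mathbb E|e_{t+1}|^2\le\mathbb E|e_t|^2-\frac{\mathbb E|\mathcal Re_t|^2}{9N}\le\Big(1-\frac{c_0}{9N}\Big)\mathbb E|e_t|^2.$$

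Summing the first inequality over the $N$ steps from time $t$ shows that the mean of $\mathbb E|\mathcal Re|^2$ over those steps is at most $9\,\mathbb E|e_t|^2$. Convexity finishes the proof. □

For bags of tokens the permutation symmetry is lost, and a table may serve some directions better than others. We restore the balance with a change of metric. The difficulty is to keep that metric bounded all the way to the threshold. App. B proves the following.

**Lemma B.** *Let $U\in\mathbb R^{n\times N}$ have orthonormal columns. Let $S\in\mathbb R^{m\times n}$ have independent columns $g(x)e_{h(x)}$, with $g(x)$ uniform on $[-1,1]$ and $h(x)$ independently uniform in $[m]$. Put $X=SU$. Under (3), there is a deterministic matrix $0\prec\Sigma\preceq CI$ such that*

$$\mathbb E\big[\Sigma^{1/2}X^\top(I+X\Sigma X^\top)^{-1}X\Sigma^{1/2}\big]=\theta I.$$

**Claim 3.4.** *Fix any inputs $\phi_1,\dots,\phi_N\in\mathbb R^n$ with Gram matrix $K$. Let $\mathcal R$ map $Z$ to $[E(\phi_1),\dots,E(\phi_N)]$ in the layer with multipliers. Under (3), with probability at least $1-e^{-ck}$,*

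$$\mathcal R\mathcal R^*\succeq c\,K\otimes I_l.$$

*Proof.* Let $\Phi=[\phi_1,\dots,\phi_N]$. Choose $U$ as in Lemma B with range containing that of $\Phi$, adding unused tokens if $n<N$. Let $X_j=S_jU$ be the matrix of table $j$, and set

$$a_j=(I+X_j\Sigma X_j^\top)^{-1/2}X_j\Sigma^{1/2}.$$

These matrices satisfy the hypotheses of Lemma A. Moreover $a_j^\top a_j\preceq\Sigma^{1/2}X_j^\top X_j\Sigma^{1/2}$. Hence

$$\sum_jX_j^\top X_j\otimes R_jR_j^\top\succeq c_0\,\Sigma^{-1}\otimes I\succeq cI.$$

Multiply on the right by $U^\top\Phi\otimes I$ and on the left by its transpose. □

The matrix $\Sigma$ appears only in the analysis. If every $\phi_i$ has $\ell_1$ norm at most one and $K\succeq\lambda I$, the proof of Claim 3.3(b) applies with $c\lambda$ in place of $c_0$.

We turn to fuzzy keys.

**Claim 3.5.** *Fix $\epsilon,\Delta,\delta>0$. There are constants $C,H$ and a scale $a=\Theta(\sqrt{\ln N})$ with the following property. Let $d\ge C\ln N$, and take any $\Delta$-separated keys in the unit ball, with any values. Draw examples $(x_i+e,y_i)$ with $i$ uniform and $e$ independent, rotation invariant and of length at most $\epsilon$. Use the hash of Sec. 2 with*

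$$M=\big\lceil N^{1+2\epsilon^2/\Delta^2+\delta}\big\rceil.$$

*After $\lceil M\ln N\rceil$ steps of SGD with step size one, the memory answers a fresh example exactly with probability $1-o(1)$ over the hash and the examples. Each lookup makes one probe and spends $O(dN^\delta)$ operations on hashing.*

The code of a query acts as an observation of its key through Gaussian noise. Equidistant keys are the hardest separated keys to decode from such an observation, and this fixes the scale $a$. App. C has the full proof.

**Claim 3.6.** *Fix $\epsilon>0$ and $0<\Delta<\sqrt2$, and let $d=\lceil\ln^2N\rceil$. Let $f(q)=\sum_{b\le M}\varphi_b(q)z_b$, where $\varphi$ is chosen independently of the data, $\sum_b|\varphi_b(q)|\le1$, and $|z_b|\le W=N^{o(1)}$. Let the noise be uniform in the ball of radius $\epsilon$. Suppose that for all $\Delta$-separated keys in the unit ball and all values in $\{\pm1\}$, some contents achieve expected squared error at most $1/2$. Then $M\ge N^{1+2\epsilon^2/\Delta^2-o(1)}$.*

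After rescaling, this covers $N^{o(1)}$ probes with coefficients and contents of size $N^{o(1)}$.

*Proof.* Fix $r\in(\Delta/\sqrt2,1)$. Draw independent keys from $N(0,r^2I/d)$ and independent uniform signs $y_i$. With probability $1-o(1)$ the keys are $\Delta$-separated and lie in the unit ball.

Put $t_b(x)=\mathbb E_e\varphi_b(x+e)$. Since $(y-f)^2\ge1-2yf$, such keys have $\mathbb E[yf]\ge1/4$. So for fixed $u\in(1,2]$ and large $N$,

$$\frac18\le\frac WN\sum_b\mathbb E\Big|\sum_iy_it_b(x_i)\Big|\le WN^{1/u-1}\,\mathbb E_\varphi\sum_b\|t_b\|_{L^u}.$$

The second step uses $\mathbb E_y|\sum_i y_it_i|\le|t|_2\le|t|_u$ and Jensen's inequality.

By Stirling's formula, the uniform density on the noise ball is at most $O(\sqrt d)$ times the density of $e'\sim N(0,\epsilon^2I/d)$. The Gaussian vectors $x$ and $x+e'$ have squared correlation $\alpha^2=r^2/(r^2+\epsilon^2)$. Gaussian hypercontractivity says that conditional expectation between them is a contraction from $L^p$ to $L^u$ for $p=1+\alpha^2(u-1)$. Thus, for each fixed $\varphi$,

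$$\sum_b\|t_b\|_{L^u}\le O(\sqrt d)\sum_b\big(\mathbb E|\varphi_b(x+e')|\big)^{1/p}\le O(\sqrt d)\,M^{1-1/p}.$$

It follows that $\ln M/\ln N\ge p/(u\alpha^2)-o(1)$. Let $u\downarrow1$ and $r\downarrow\Delta/\sqrt2$. □

## 4 Discussion and Related Works

For values of dimension at least $C\log N$, the only obstacle to training a SketchMem layer quickly is that some parameters are never read. We have not determined the capacity for shorter values, and we do not treat learned addresses. Claim 3.5 does not cover adversarial noise.

**Retrieval data structures.** Classical retrieval structures add up $\rho$ full-width buckets over a finite field and are built by elimination. Their solvability thresholds are known (Dietzfelbinger et al., 2010). The table compares their space overhead $\beta$ with the solution of (1).

| Reads per value coordinate, $\rho$ | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|
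| $\rho$ full-width buckets over $\mathbb F_2$ | – | 2 | 1.089 | 1.024 |
| Threshold (1) | 1.716 | 1.255 | 1.063 | 1.020 |

Thresholds for assigning each key several of its buckets were studied by Gao and Wormald (2010) and Lelarge (2012). Those results concern combinatorial feasibility, whereas training needs control of singular values.

**Sparse sketches.** Camaño et al. (2025) isolated the one-sided property that Claim 3.4 establishes for vector values. Heidary (2026) proved a two-sided bound with logarithmic sparsity. Under structural assumptions, Huang, Rudelson and Tikhomirov (2026) ruled out constant sparsity, and Beretta et al. (2026) located the threshold near $\sqrt{\log N}$. Our layer escapes these scalar lower bounds because the $R_j$ mix the value coordinates. A key spreads its risk over many buckets while reading only $O(1)$ parameters per coordinate.

**Near neighbor search.** The exponents quoted in Sec. 1 come from the bounds of Andoni et al. (2017) with approximation factor $\sqrt{1+\Delta^2/\epsilon^2}$. For random keys their work already gives our exponent. The gain in Claim 3.5 is for arbitrary separated keys. Counting the buckets that a noisy key can reach goes back to Panigrahy (2006). Claim 3.6 adapts the hypercontractive method of Panigrahy, Talwar and Wieder (2010).

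**Techniques.** Lemma A is a relative of the lower spectral bound of Haagerup and Thorbjørnsen (1999). Its proof uses creation and annihilation operators, as do Heidary (2026) and Bandeira et al. (2026). Lemma B uses the idea of operator scaling (Gurvits, 2004) and Barvinok's (1999) argument for random determinants.

Dividing by the load is related to component averaging (Censor, Gordon and Gordon, 2001). Claim 3.3(a) uses a small-movement induction like that of Du et al. (2019), and Claim 3.3(b) is the argument of Strohmer and Vershynin (2009).

Our fuzzy hash combines product keys (Lample et al., 2019) with Poisson sampling (Li and El Gamal, 2018; Li and Anantharam, 2021). The monotonicity in App. C is a Gaussian instance of the Kneser–Poulsen phenomenon (Csikós, 1998), proved here by Sudakov–Fernique interpolation.

## References

- A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA, 2017.
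- A. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.
- A. Barvinok. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. Random Structures & Algorithms, 1999.
- L. Beretta, S. Bombari, M. Glasgow, R. Meyer, K. Shin, D. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867, 2026.
- C. Camaño, E. Epperly, R. Meyer, J. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.
- Y. Censor, D. Gordon, R. Gordon. Component averaging. Parallel Computing, 2001.
- B. Csikós. On the volume of the union of balls. Discrete & Computational Geometry, 1998.
- M. Dietzfelbinger, A. Goerdt, M. Mitzenmacher, A. Montanari, R. Pagh, M. Rink. Tight thresholds for cuckoo hashing via XORSAT. ICALP, 2010.
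- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- P. Gao, N. Wormald. Load balancing and orientability thresholds for random hypergraphs. STOC, 2010.
- L. Gurvits. Classical complexity and quantum entanglement. JCSS, 2004.
- U. Haagerup, S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. Documenta Mathematica, 1999.
- D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.
- H. Huang, M. Rudelson, K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384, 2026.
- G. Lample, A. Sablayrolles, M. Ranzato, L. Denoyer, H. Jégou. Large memory layers with product keys. NeurIPS, 2019.
- M. Lelarge. A new approach to the orientation of random hypergraphs. SODA, 2012.
- C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans. Inf. Theory, 2021.
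- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
- R. Panigrahy. Entropy based nearest neighbor search in high dimensions. SODA, 2006.
- R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.
- R. Panigrahy, X. Wang, M. Zaheer. Sketch based memory for neural networks. AISTATS, 2021.
- T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl., 2009.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Proof of Lemma A

We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $N\times N$ matrices of norm at most one, whose mean is at least $\nu I$. The sum is at least $(1-\zeta)\nu I$, except with probability $Ne^{-\zeta^2\nu/2}$. Taking $\zeta=\delta/8$ and $\nu=k\theta$ gives

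$$s\sum_ja_j^\top a_j\succeq(1-\delta/8)^2w\pi I\succeq(1+\delta/2)\,l\,I,$$

except with probability $Ne^{-ck}$. Condition on such $a_j$.

Let $r_1,\dots,r_w\in\mathbb R^l$ be the columns of $\sqrt w[R_1,\dots,R_k]$. They are independent standard Gaussian vectors. Put $b_i=a_j$ when $r_i$ comes from $R_j$. We must bound from below the matrix

$$Q=\sum_{i\le w}b_i^\top b_i\otimes r_ir_i^\top.$$

**Bounds on low-degree polynomials.** We work with vector-valued polynomials in the variables $r_{i\alpha}$, with the Gaussian $L^2$ norm. Multiplication by a variable equals $\partial+\partial^*$, where $\partial$ is the corresponding derivative. The commutation relations give

$$\Big\|\sum_u\partial_u^*f_u\Big\|^2=\sum_u\|f_u\|^2+\sum_{u,v}\langle\partial_vf_u,\partial_uf_v\rangle. \tag{4}$$

The last sum has absolute value at most $\sum_{u,v}\|\partial_vf_u\|^2$. The Hermite expansion gives $\sum_v\|\partial_vf\|^2\le p\|f\|^2$ when $f$ has degree at most $p$.

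Let $\psi=(\psi_\alpha)_{\alpha\le l}$ have degree at most $p$, with each $\psi_\alpha$ taking values in $\mathbb R^N$. Then $\langle\psi,Q\psi\rangle=\|\mathsf C\psi+\mathsf A\psi\|^2$, where

$$(\mathsf C\psi)_i=\sum_\alpha\partial_{i\alpha}^*b_i\psi_\alpha,\qquad(\mathsf A\psi)_i=\sum_\alpha\partial_{i\alpha}b_i\psi_\alpha.$$

Apply (4) for each $i$ and sum. Since $\|b_i\|\le1$, the cross terms total at most $p\|\psi\|^2$ in absolute value. Therefore

$$\big((1+\delta/2)l-p\big)\|\psi\|^2\le\|\mathsf C\psi\|^2\le(w+p)\|\psi\|^2.$$

Next, $(\mathsf A^*\chi)_\alpha=\sum_i\partial_{i\alpha}^*b_i^\top\chi_i$. Applying (4) for each $\alpha$ and summing gives $\|\mathsf A^*\chi\|^2\le(l+p)\|\chi\|^2$ whenever $\chi$ has degree at most $p$. Taking $\chi=\mathsf A\psi$ in $\|\mathsf A\psi\|^2=\langle\psi,\mathsf A^*\chi\rangle$ yields

$$\|\mathsf A\psi\|^2\le(l+p)\|\psi\|^2.$$

Set $p=2q$ with $q=\lfloor\delta l/16\rfloor$. The triangle inequality now gives

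$$\lambda_-\|\psi\|^2\le\langle\psi,Q\psi\rangle\le\lambda_+\|\psi\|^2,\qquad\lambda_-=\frac{\delta^2l}{100},\quad\lambda_+=\frac{5l}\delta.$$

**From polynomials to eigenvalues.** The compression of multiplication by $Q$ to polynomials of degree at most $2q$ has spectrum in $[\lambda_-,\lambda_+]$. The entries of $Q$ have degree two. So on a constant vector, $(\lambda_+-Q)^q$ agrees with the same power of the compression. Summing squared norms over a basis of constant vectors gives

$$\mathbb E\operatorname{tr}(\lambda_+-Q)^{2q}\le Nl(\lambda_+-\lambda_-)^{2q}.$$

By Markov's inequality,

$$\Pr\big[\lambda_{\min}(Q)<\lambda_-/2\big]\le Nl\Big(1-\frac{\lambda_-}{2\lambda_+}\Big)^{2q}\le CNe^{-cl}.$$

Finally $\lambda_-/(2w)\ge c_0$ and $l\ge\delta k$. The assumption $k\ge C\ln N$ absorbs the prefactors. □

## B Proof of Lemma B

Write $\sigma_i$ for the eigenvalues of $\Sigma$ and $\ln_+=\max(\ln,0)$. Let $u_x$ be the rows of $U$, discarding any zero rows. Steps 1 and 2 prove that every $\Sigma\succ0$ satisfies

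$$\mathbb E\ln\det(I+X\Sigma X^\top)\ge\pi\sum_i\ln_+\sigma_i-3N-4m. \tag{5}$$

**Step 1: averaging the multipliers.** A linear form $\ell$ in the multipliers with variance one is log-concave, so its density is at most one. Hence

$$\mathbb E\ln\ell^2\ge-\int_0^\infty2e^{-t/2}\,dt=-4.$$

Let $Q$ be a positive constant plus a positive semidefinite quadratic form in the multipliers. Then $Q/\mathbb EQ$ is a convex combination of $1$ and such squares. By concavity, $\mathbb E\ln Q\ge\ln\mathbb EQ-4$.

Fix $h$. By the matrix determinant lemma, $\det(I+X\Sigma X^\top)=\det(I+\Sigma^{1/2}X^\top X\Sigma^{1/2})$ has this form in the multipliers of any one bucket. The form survives averaging over other buckets. Treating the buckets in turn gives

$$\mathbb E_g\ln\det(I+X\Sigma X^\top)\ge\ln\mathbb E_g\det(I+X\Sigma X^\top)-4m.$$

Put $\Gamma=U\Sigma U^\top$. Expand $\det(I+S\Gamma S^\top)$ in principal minors and apply Cauchy–Binet. A minor $\det S_{B,J}$ equals $\pm\prod_{x\in J}g(x)$ if $h$ maps $J$ bijectively to $B$, and is zero otherwise. Distinct such monomials are orthogonal, so

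$$\mathbb E_g\det(I+X\Sigma X^\top)=\sum_{J:\ h\text{ injective on }J}3^{-|J|}\det\Gamma_{JJ}. \tag{6}$$

**Step 2: averaging the hash.** Independently of $h$, draw an $N$-set $T$ of tokens with probability $(\det U_T)^2$. The marginals of this determinantal measure and Hadamard's inequality give

$$\Pr[J\subseteq T]=\det(U_JU_J^\top)\le\prod_{x\in J}|u_x|^2.$$

Let $\hat\Gamma_{xy}=\Gamma_{xy}/(|u_x||u_y|)$. Then $\det\Gamma_{JJ}\ge\Pr[J\subseteq T]\det\hat\Gamma_{JJ}$.

Form $J^*$ by choosing one uniformly random token of $T$ from each bucket that $T$ meets. The sum (6) is at least $3^{-N}\mathbb E_{T,J^*}\det\hat\Gamma_{J^*J^*}$. By Jensen's inequality, its logarithm is at least

$$-N\ln3+\mathbb E_{T,J^*}\ln\det\hat\Gamma_{J^*J^*}.$$

Now average over $h$ too. Given $T$ and $|J^*|$, the set $J^*$ is uniform among the subsets of $T$ of that size. Also $\mathbb E[|J^*|\mid T]=\pi N$.

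Szász's inequality states that, for a positive definite $N\times N$ matrix, the average log-determinant of the principal $t\times t$ submatrices is at least $t/N$ times the full log-determinant. Therefore

$$\mathbb E\ln\det\hat\Gamma_{J^*J^*}\ge\pi\ln\det\Sigma-\pi\,\mathbb E\ln\frac{\prod_{x\in T}|u_x|^2}{(\det U_T)^2}.$$

Since $\sum_x|u_x|^2=N$, Jensen's inequality bounds the last expectation by

$$\ln\sum_{|T|=N}\prod_{x\in T}|u_x|^2\le\ln\frac{N^N}{N!}\le N.$$

We have shown that $\mathbb E\ln\det(I+X\Sigma X^\top)\ge\pi\ln\det\Sigma-3N-4m$. This argument works in any dimension, with $\pi$ computed for that dimension.

Apply it to the span of the eigenvectors of $\Sigma$ with eigenvalue above one. Restricting to that span can only lower the determinant on the left. It can only raise $\pi$, because $(1-(1-1/m)^t)/t$ is nonincreasing in $t$. This proves (5).

**Step 3: choosing $\Sigma$.** Define

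$$F(\Sigma)=\mathbb E\ln\det(I+X\Sigma X^\top)-\theta\ln\det\Sigma.$$

By (5),

$$F(\Sigma)\ge(\pi-\theta)\sum_i\ln_+\sigma_i+\theta\sum_i\ln_+(1/\sigma_i)-3N-4m.$$

So $F$ has a positive definite minimizer, which we call $\Sigma$. Its derivative vanishes there, giving

$$\mathbb E\,X^\top(I+X\Sigma X^\top)^{-1}X=\theta\Sigma^{-1}.$$

This is the required identity. Moreover $F(\Sigma)\le F(I)\le\mathbb E\operatorname{tr}XX^\top\le N$ and $\pi-\theta\ge\delta^2/8$. Hence

$$\sum_i\ln_+\sigma_i\le C_1N \tag{7}$$

for a constant $C_1$ depending only on $\delta$.

**Step 4: the top eigenvalue.** Let $v$ be a unit eigenvector for the largest eigenvalue $\sigma$. Minimizing a quadratic gives

$$\min_z\big(|\Sigma^{1/2}(v-X^\top z)|^2+|z|^2\big)=\sigma-\sigma^2v^\top X^\top(I+X\Sigma X^\top)^{-1}Xv.$$

By Step 3 its expectation is $(1-\theta)\sigma\ge\delta\sigma/8$.

We bound the minimum with a trial vector. Let $y=Uv$ and $\tau=\delta/32$. Put $\chi(g)=g^{-1}\mathbf 1[|g|\ge\tau]$ and

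$$z=\sum_xy_x\,\chi(g(x))\,e_{h(x)}.$$

Then $\mathbb E|z|^2\le\tau^{-2}$, and $v-X^\top z=U^\top(y'-y'')$, where

$$y'_x=y_x\mathbf 1[|g(x)|<\tau],\qquad y''_x=g(x)\sum_{x'\ne x:\ h(x')=h(x)}y_{x'}\,\chi(g(x')).$$

We have $\mathbb E|y'|^2=\tau$. By symmetry of the multipliers, $\mathbb E\,y''y''^\top$ has diagonal entries at most $1/(m\tau^2)$ and off-diagonal entries $(1-\tau)^2y_xy_{x'}/m$. It is therefore at most $2I/(m\tau^2)$. Consequently

$$\frac{\delta\sigma}8\le2\tau\sigma+\frac{4\operatorname{tr}\Sigma}{m\tau^2}+\frac1{\tau^2}.$$

As $m\ge\delta N$, this gives $\sigma\le C_2(1+\operatorname{tr}\Sigma/N)$, with $C_2$ depending only on $\delta$.

If $\sigma>1$, then by (7) at most $2C_1N/\ln\sigma$ eigenvalues exceed $\sqrt\sigma$. So

$$\sigma\le C_2\Big(1+\sqrt\sigma+\frac{2C_1\sigma}{\ln\sigma}\Big),$$

which forces $\sigma\le C$. □

## C Proof of Claim 3.5

Choose $\gamma>0$ with $2(1+\gamma)^3\epsilon^2/\Delta^2\le2\epsilon^2/\Delta^2+\delta/2$. Set

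$$t_0^2=\frac{4(1+\gamma)\ln N}{\Delta^2},\qquad t=(1+\gamma)t_0,\qquad a=\frac t{\sqrt H}.$$

Take the constant $H$ large enough that $a^2(1+\epsilon)^2\le\delta\ln N$. Below, $G$ denotes a standard Gaussian vector.

**Step 1: decoding through Gaussian noise.** Nearest-key decoding recovers a uniform $i$ from $x_i+G/t_0$ with probability

$$\frac1N\,\mathbb E\max_i\exp\big(B_i-\tfrac12\operatorname{Var}B_i\big),\qquad B_i=t_0\langle G,x_i\rangle. \tag{8}$$

Compare $B$ with a vector $B'$ of independent centered Gaussians of variance $b^2=2(1+\gamma)\ln N$. Let $\Lambda=\operatorname{Cov}B-\operatorname{Cov}B'$. Separation gives $\Lambda_{ii}+\Lambda_{jj}-2\Lambda_{ij}\ge0$.

For $p\ge1$, the function $F(u)=(\sum_ie^{pu_i})^{1/p}$ satisfies $\sum_j\partial_{ij}F=\partial_iF$, and $\partial_{ij}F\le0$ for $i\ne j$. Interpolate the covariance linearly from that of $B'$ to that of $B$, keeping each mean equal to minus half the variance. By Gaussian integration by parts, the derivative of $\mathbb EF$ is

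$$\frac12\sum_{i,j}\Lambda_{ij}\mathbb E\partial_{ij}F-\frac12\sum_i\Lambda_{ii}\mathbb E\partial_iF=-\frac14\sum_{i,j}(\Lambda_{ii}+\Lambda_{jj}-2\Lambda_{ij})\,\mathbb E\partial_{ij}F\ge0.$$

Letting $p\to\infty$ shows that (8) is at least its value for $B'$. That value is $\Pr[b+G_1>\max_{1<j\le N}G_j]$ for independent standard normals $G_j$, which is $1-o(1)$.

Now consider $x_i+e+G/t$. If $d\ge C\ln N$ with $C$ large, then $\epsilon\le\frac12\sqrt d\,(1/t_0-1/t)$. So there is a radius that, with probability $1-o(1)$, is above $|e+G/t|$ and below $|G/t_0|$.

Both noises are rotation invariant. Each Voronoi cell is convex and contains its key, so shortening the noise along a fixed direction cannot spoil decoding. Hence nearest-key decoding recovers $i$ from $x_i+e+G/t$ with probability $1-o(1)$.

**Step 2: the code supplies such an observation.** For now let each block use its whole Poisson process. For $x\in\mathbb R^d$, define the *$x$-score* of candidate $j$ to be

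$$\tau_j\exp\big(-a\langle v_j,x\rangle+a^2|x|^2/2\big).$$

By the Poisson mapping theorem, the $x$-scores form a unit-rate Poisson process with independent marks $v_j\sim N(ax,I)$.

The block outputs the candidate of least $q$-score. Given $q$, this winner has a standard exponential $q$-score and vector $aq+G$. The sum of the $H$ winning vectors, divided by $aH$, is thus distributed as $q+G/t$. By Step 1, a function of the code, the hash and the keys recovers $i$ with probability $1-o(1)$.

**Step 3: few codes occur.** Fix $q$ and $x$ with $|q-x|\le r$, where $r$ is a constant. The winner's $x$-score is its $q$-score multiplied by

$$\exp\big(a^2|q-x|^2/2+a\langle G,q-x\rangle\big).$$

With probability $1-o(1)$ this score is at most $K_r=\exp(a^2r^2/2+(\ln N)^{2/3})$. The number of candidates with $x$-score at most $K_r$ is Poisson with mean $K_r$. So with probability $1-o(1)$ the winner is among the $2K_r$ candidates of least $x$-score.

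Taking $x=0$ and $r=1+\epsilon$ shows that the winner is among the first $N^{\delta/2+o(1)}$ candidates. Truncating the blocks as in Sec. 2 therefore changes the code with probability $o(1)$.

Taking $x=x_i$ and $r=\epsilon$ shows that, with probability $1-o(1)$, the code lies in a set of at most $(2K_\epsilon)^H$ codes determined by $x_i$ and the Poisson processes. The union of these sets over all keys has size at most

$$N\exp\big(t^2\epsilon^2/2+o(\ln N)\big)\le MN^{-\delta/2+o(1)}.$$

With probability $1-o(1)$, the universal hash separates the query's code from every other code in this union. Hence the bucket alone determines $i$, up to error probability $o(1)$.

**Step 4: training.** An SGD step of size one on half the squared error overwrites the bucket with the example's value. Fix the hash. Let $\nu_b$ be the probability of bucket $b$, and let $p_b$ be the largest conditional probability of a key given that bucket. Step 3 gives

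$$\mathbb E\sum_b\nu_b(1-p_b)=o(1).$$

Two independent examples in bucket $b$ have different keys with probability at most $1-p_b^2\le2(1-p_b)$. After $n'$ training examples, a fresh example lands in an unwritten bucket with probability

$$\sum_b\nu_b(1-\nu_b)^{n'}\le M/n'.$$

For $n'=\lceil M\ln N\rceil$, the total error probability is $o(1)$. □
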